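# A short proof of the iteration bound for the full Nesterov–Todd step method in semidefinite least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daili and Achache showed that a full Nesterov–Todd step method solves semidefinite least-squares problems in $\mathcal O(\sqrt n\log(n/\varepsilon))$ iterations. We give a short proof of their theorem for the same algorithm, with the same parameters $\beta=1/\sqrt2$ and $\theta=1/(3\sqrt n)$. The assumptions are also the same: the constraints are linearly independent, and the starting point is strictly feasible and lies in the $\beta$-neighborhood of the central path. The proof rests on writing the new scaled iterates as $W+H$ and $W-H$, where $W\succeq I$ and $H$ is small. This gives strict feasibility and bounds the two traces that make up the proximity measure. No estimate for nonsymmetric matrices and no quadratic convergence result is needed.

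*Keywords:* semidefinite least-squares problem; interior-point method; Nesterov–Todd direction; polynomial complexity

*MSC 2020:* 90C22, 90C25, 90C51

## 1. Introduction

Given real symmetric $n\times n$ matrices $C,A_1,\dots,A_m$ and a vector $b\in\mathbb R^m$, the semidefinite least-squares (SDLS) problem is

$$(\mathcal P)\qquad p^*=\min_X f(X)=\tfrac12\|X-C\|_F^2\quad\text{s.t. } A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0,$$

where $M\bullet N=\operatorname{Tr}(MN)$. Its dual is

$$(\mathcal D)\qquad \max_{X,y,Z}\ b^\top y-\tfrac12\|X\|_F^2+\tfrac12\|C\|_F^2\quad\text{s.t. } X-Z-\sum_{i=1}^m y_iA_i=C,\ Z\succeq0 .$$

A familiar instance is the nearest correlation matrix problem. Higham [5] treated it by alternating projections, and Malick [8] solved the general problem through its dual.

Daili and Achache [3] proposed an interior-point (IP) algorithm for SDLS that takes full Nesterov–Todd (NT) steps [9]. Their main result [3, Theorem 3.1] is that it needs $\mathcal O(\sqrt n\log(n/\varepsilon))$ iterations from a strictly feasible, well-centered starting point. Their analysis follows de Klerk [4] and Achache and Guerra [1]. It splits the product of the new iterates into symmetric and skew-symmetric parts and obtains feasibility from a determinant along the step. It then combines an eigenvalue lemma for skew-symmetric perturbations with norm bounds on the symmetrized product of the directions, which gives quadratic convergence of the proximity measure. Quadratic convergence is also central to the sharper analyses for semidefinite and symmetric optimization in [13], [14], and to the recent work of Bendaas and Achache [2] on convex quadratic semidefinite optimization.

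In this paper we prove the theorem of [3] without any of these tools. The proximity measure depends on the iterates only through $X\bullet Z$ and $X^{-1}\bullet Z^{-1}$. After a full step, both numbers are bounded using the matrix form of the inequality $v+1/v\ge2$ (Lemma 3.1). The rest is a scalar computation.

Several ingredients are known. The proximity measure was used for semidefinite optimization by Jiang [7]; see also [4], [10]. In its trace form it coincides, at $\mu=X\bullet Z/n$, with the gradient proximity measure of Nesterov and Todd [9]. It is also an instance of the divergence with which Permenter [11] analyzes a different, geodesic, method. Comparing the difference of the scaled directions with their sum is a standard device [12], [4], and the auxiliary facts in Section 2 are standard as well. Our contribution is the comparison $W\pm H\succeq I\pm H$ and the argument built on it, which we have not seen in earlier analyses of this method.

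We write $\mathbb S^n$ for the space of symmetric $n\times n$ matrices, $\|M\|_F^2=M\bullet M$, and $M\succeq N$ (respectively $M\succ N$) when $M-N$ is positive semidefinite (respectively definite). Besides the spectral theorem, we use two textbook facts [6]:

- **(F1)** If $M\succeq N\succ0$, then $N^{-1}\succeq M^{-1}\succ0$.
- **(F2)** If $M,N\succeq0$, then $M\bullet N\ge0$. Hence $M'\succeq M\succeq0$ and $N'\succeq N\succeq0$ imply $M\bullet N\le M'\bullet N'$.

Section 2 describes the algorithm, Section 3 proves the theorem, and Section 4 concludes.

## 2. The primal-dual IP algorithm for SDLS

A triple $(X,y,Z)$ is *feasible* if it satisfies the constraints of $\mathcal P$ and $\mathcal D$, and *strictly feasible* if also $X,Z\succ0$. As in [3], we assume throughout that a strictly feasible triple exists and that the $A_i$ are linearly independent. Then $\mathcal P$ has a unique solution $X^*$, the projection of $C$ onto a nonempty closed convex set.

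For a feasible triple, the difference of the two objectives is $X\bullet Z$. We call the triple an *$\varepsilon$-approximate solution* if $X\bullet Z\le\varepsilon$. This gap controls both the objective error and the distance to $X^*$.

**Lemma 2.1.** *Every feasible triple satisfies $f(X)-p^*+\frac12\|X-X^*\|_F^2\le X\bullet Z$.*

*Proof.* Since $A_i\bullet(X^*-X)=0$, the dual constraint and (F2) give $(X-C)\bullet(X^*-X)=Z\bullet(X^*-X)\ge-X\bullet Z$. Insert this in the expansion $f(X^*)=f(X)+(X-C)\bullet(X^*-X)+\frac12\|X^*-X\|_F^2$. $\square$

### 2.1. The NT search directions

The central path consists of the strictly feasible triples with $XZ=\mu I$ for some $\mu>0$. For a strictly feasible $(X,y,Z)$, put

$$P=X^{1/2}(X^{1/2}ZX^{1/2})^{-1/2}X^{1/2},\qquad D=P^{1/2},$$

so that $PZP=X$. The NT direction with target $\mu>0$ is the solution $(\Delta X,\Delta y,\Delta Z)\in\mathbb S^n\times\mathbb R^m\times\mathbb S^n$ of

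$$\begin{cases}\Delta X-\Delta Z-\sum_{i=1}^m\Delta y_iA_i=0,\\ A_i\bullet\Delta X=0,\quad i=1,\dots,m,\\ \Delta X+P\Delta ZP=\mu Z^{-1}-X.\end{cases}\tag{2.1}$$

The first two equations give $\Delta X\bullet\Delta Z=\|\Delta X\|_F^2\ge0$. If the last right-hand side is replaced by $0$, we also get $\Delta X\bullet\Delta Z=-\|D\Delta ZD\|_F^2$. This forces $\Delta X=\Delta Z=0$, and then $\Delta y=0$ by linear independence. So the square system (2.1) has exactly one solution.

The *full NT-step* leads to $(X_+,y_+,Z_+)=(X+\Delta X,\,y+\Delta y,\,Z+\Delta Z)$, which again satisfies the linear constraints.

Define the symmetric matrices

$$V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DZD}{\sqrt\mu}\succ0,\qquad D_X=\frac{D^{-1}\Delta XD^{-1}}{\sqrt\mu},\qquad D_Z=\frac{D\Delta ZD}{\sqrt\mu}.$$

The last equation of (2.1) and the inequality $\Delta X\bullet\Delta Z\ge0$ become

$$D_X+D_Z=V^{-1}-V,\qquad D_X\bullet D_Z\ge0.\tag{2.2}$$

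### 2.2. The proximity measure

The distance to the central path is measured by

$$\delta(X,Z;\mu)=\tfrac12\|V^{-1}-V\|_F .$$

If $X'=\sqrt\mu\,DMD$ and $Z'=\sqrt\mu\,D^{-1}ND^{-1}$ with $M,N\succ0$, then cyclicity of the trace gives

$$X'\bullet Z'/\mu=M\bullet N,\qquad \mu\,(X')^{-1}\bullet(Z')^{-1}=M^{-1}\bullet N^{-1}.\tag{2.3}$$

Taking $M=N=V$, we obtain for all $X,Z\succ0$ and $\mu>0$ a formula that contains no scaling matrix:

$$4\delta^2(X,Z;\mu)=X\bullet Z/\mu+\mu\,X^{-1}\bullet Z^{-1}-2n.\tag{2.4}$$

In particular, if $X\bullet Z/\mu\le n+r$ and $\mu\,X^{-1}\bullet Z^{-1}\le n+s$, then for every $t>0$,

$$4\delta^2(X,Z;t\mu)\le\frac{n+r}{t}+(n+s)t-2n=\frac{n(1-t)^2+r}{t}+st.\tag{2.5}$$

### 2.3. Algorithm

The method of [3] is the following.

> **Algorithm 1**
>
> **Input:** $\varepsilon>0$, $\beta=1/\sqrt2$, $\theta=1/(3\sqrt n)$, and a strictly feasible $(X_0,y_0,Z_0)$ with $\delta(X_0,Z_0;\mu_0)\le\beta$, where $\mu_0=X_0\bullet Z_0/n$.
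>
> Set $(X,y,Z):=(X_0,y_0,Z_0)$ and $\mu:=\mu_0$.
>
> **While** $n\mu\ge\varepsilon$ **do**
>
> - $\mu:=(1-\theta)\mu$;
> - solve (2.1) and set $(X,y,Z):=(X_+,y_+,Z_+)$.

The $k$th step has target $\mu_k=(1-\theta)^k\mu_0$, and we denote its result by $(X_k,y_k,Z_k)$.

## 3. The analysis of the algorithm

### 3.1. Feasibility and proximity after a full step

**Lemma 3.1.** *Let $(X,y,Z)$ be strictly feasible and $\delta=\delta(X,Z;\mu)<1$. Then the full NT-step with target $\mu$ is strictly feasible, and*

$$X_+\bullet Z_+/\mu\le n+\delta^2,\qquad \mu\,X_+^{-1}\bullet Z_+^{-1}\le n+\frac{\delta^2}{1-\delta^2}.$$

*Proof.* Put $W=\frac12(V+V^{-1})$ and $H=\frac12(D_X-D_Z)$. By (2.2),

$$X_+=\sqrt\mu\,D(W+H)D,\qquad Z_+=\sqrt\mu\,D^{-1}(W-H)D^{-1},$$

and

$$\|H\|_F^2=\tfrac14\|D_X+D_Z\|_F^2-D_X\bullet D_Z\le\delta^2.$$

So the eigenvalues $h_i$ of $H$ satisfy $\sum_ih_i^2\le\delta^2<1$. Since $v+1/v\ge2$ for $v>0$, we have $W\succeq I$. Therefore

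$$W\pm H\succeq I\pm H\succ0,\tag{3.1}$$

which proves $X_+,Z_+\succ0$.

Now apply (2.3) with $M=W+H$ and $N=W-H$. Since $W^2=I+\frac14(V^{-1}-V)^2$,

$$X_+\bullet Z_+/\mu=\|W\|_F^2-\|H\|_F^2\le\|W\|_F^2=n+\delta^2 .$$

By (3.1), (F1) and (F2),

$$\mu\,X_+^{-1}\bullet Z_+^{-1}\le(I+H)^{-1}\bullet(I-H)^{-1}=n+\sum_{i=1}^n\frac{h_i^2}{1-h_i^2}\le n+\frac{\delta^2}{1-\delta^2}.\qquad\square$$

### 3.2. Iteration bound

**Theorem 3.1.** *Let $n\ge1$, let the $A_i$ be linearly independent, and take the input of Algorithm 1. If the loop is continued indefinitely, then every iterate exists and is strictly feasible, and for all $k\ge1$,*

$$\delta(X_k,Z_k;\mu_k)<\beta,\qquad X_k\bullet Z_k\le\left(n+\tfrac59\right)\mu_k.\tag{3.2}$$

*Moreover, $X_k\to X^*$, and $(X_k,y_k,Z_k)$ is an $\varepsilon$-approximate solution whenever*

$$k\ge3\sqrt n\,\log\frac{(n+1)\mu_0}{\varepsilon}.$$

*For $\varepsilon\le n\mu_0$, the stopping test is met after at most $1+3\sqrt n\log(n\mu_0/\varepsilon)$ iterations. For fixed $\mu_0$, both counts are $\mathcal O(\sqrt n\log(n/\varepsilon))$.*

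*Proof.* Every $t\in[1-\theta,1]$ satisfies $t\ge\frac23$ and $n(1-t)^2\le\frac19$. We show by induction that step $k$ starts from a strictly feasible triple with

$$\delta^2(X_{k-1},Z_{k-1};\mu_k)\le\tfrac59.\tag{3.3}$$

For $k=1$ we have $X_0\bullet Z_0/\mu_0=n$, so (2.4) gives $\mu_0X_0^{-1}\bullet Z_0^{-1}\le n+4\beta^2=n+2$. Then (2.5) with $r=0$, $s=2$ and $t=1-\theta$ gives

$$4\delta^2(X_0,Z_0;\mu_1)\le\tfrac16+2<\tfrac{20}9 .$$

Suppose the claim holds for $k$. By Lemma 3.1, $(X_k,y_k,Z_k)$ is strictly feasible, and (2.5) applies to it with $\mu=\mu_k$, $r=\frac59$ and $s=\frac54$. Hence

$$4\delta^2(X_k,Z_k;t\mu_k)\le\frac2{3t}+\frac{5t}4<2\qquad\text{for }1-\theta\le t\le1,$$

because the middle expression is convex in $t$ and equals $\frac{11}6$ at $t=\frac23$ and $\frac{23}{12}$ at $t=1$. Taking $t=1-\theta$ gives (3.3) for $k+1$. Taking $t=1$ gives the first inequality in (3.2). The second is the gap bound of Lemma 3.1.

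Finally, $\mu_k\le\mu_0e^{-k/(3\sqrt n)}$. This gives both iteration counts, and $X_k\to X^*$ follows from (3.2) and Lemma 2.1. $\square$

**Remark 3.1.** For $\mu_0=\frac12$, the value taken in [3, Lemma 3.9], the theorem gives $X_k\bullet Z_k\le\varepsilon$ for $k\ge\theta^{-1}\log(n/\varepsilon)$, which is the explicit bound stated there. When the test $n\mu<\varepsilon$ stops the algorithm, the gap is below $(1+\frac5{9n})\varepsilon$. To have a gap below $\varepsilon$ on exit, replace $n$ by $n+1$ in the test.

**Remark 3.2.** Algorithm 1 reduces $\mu$ before the first step, so for large $n$ that step may start slightly outside the $\beta$-neighborhood of its target. This is why (3.3) has $\frac59$ in place of $\beta^2=\frac12$. The lemmas of [3] are arranged for the opposite order, in which the step comes first and $\mu_0$ is any number with $\delta(X_0,Z_0;\mu_0)\le\beta$. Our proof covers that order too. The base case is then immediate, and (3.2) holds with $\mu_{k-1}$ in place of $\mu_k$, which adds at most one iteration to the count for an $\varepsilon$-approximate solution.

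## 4. Conclusion

The complexity theorem of [3] follows from the matrix inequality (3.1), the trace formula (2.4) and a scalar estimate. The argument does not reprove the local quadratic convergence of [3, Lemma 3.6], which the theorem does not need. Since the algorithm is unchanged, we refer to [3, Section 4] for numerical results.

The proof of positivity and of the two trace bounds uses only (2.2). It therefore applies to any full NT-step with $\Delta X\bullet\Delta Z\ge0$, including the feasible steps of linear and convex quadratic semidefinite optimization.
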